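# Saturation of Haar-Fisz smoothing for Poisson data

Claude

*Autonomous unpublished manuscript*

## Abstract

Poisson counts can be stabilised in the wavelet basis that is used for smoothing, or they can be stabilised in the Haar basis and then smoothed in another one. This paper determines the price of the second route, the Haar-Fisz algorithm. We assume intensities bounded away from zero and infinity, and orthonormal, compactly supported, Lipschitz wavelets with at least three vanishing moments. With $n$ observations on a line and the universal threshold, the algorithm is minimax up to a logarithm on Hölder classes of order $1/2<s\le 3$. At that point it saturates. The preprocessing creates jumps at dyadic points, whose sizes are governed by the Schwarzian derivative of the cumulative intensity. For every smooth intensity $f$ such that $f^{-1/2}$ is not affine, the mean squared error of the decimated algorithm is at least of order $n^{-6/7}$, even if an oracle shrinks each coefficient. For the non-constant exceptions the exponent is $10/11$, given five vanishing moments. For smooth, periodic, non-constant intensities and the universal threshold, cycle spinning leaves the exponent $6/7$ unchanged. In dimension $d\ge2$, the decimated algorithm saturates at $n^{-1/d}$ for every smooth non-constant intensity.

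**Keywords:** Wavelet, Poisson counts, Haar-Fisz transform, saturation, cycle spinning, Schwarzian derivative

## 1 Introduction

Wavelet shrinkage adapts to smoothness. If the wavelet has enough vanishing moments, each further derivative of the signal improves the rate of convergence, and the user does not need to know how many derivatives there are. For Poisson data, whose variance changes with the signal, shrinkage is usually combined with a variance stabilisation. One would like the combination to adapt equally well.

Two multiscale stabilisations derive from the ratio statistic of Fisz (1955). Fryzlewicz and Nason (2004) divide each Haar coefficient by the square root of the local count and invert the Haar transform. The result is passed to a wavelet smoother for normal data, after which the preprocessing is undone. The conditional variance stabilisation (CVS) of Jansen (2006) carries out the division directly on the coefficients of the smoothing wavelet. Jansen remarks that one does not know what the Haar-based preprocessing does to the smoothness of the signal. In his simulations the two methods are mostly close. We ask whether they have the same rate of convergence.

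For CVS the rate is known. It is a case of the wavelet-Fisz estimator of Fryzlewicz (2008), whose Theorem 1 gives mean squared error $O((\log n/n)^{2s/(2s+1)})$ on Besov balls of any smoothness $s$ below the regularity of the wavelet. That theorem assumes an intensity of bounded variation, bounded away from zero, and uses a universal threshold with the finest scales discarded. For Haar-Fisz preprocessing, Fryzlewicz and Nason (2004) and Schmidt and Xu (2008) establish normal approximations of the noise. The risk bounds known to us, including that of Fryzlewicz (2018) for a likelihood ratio variant, all stabilise and threshold in the same basis. We know of no upper or lower rate for the algorithm with two different bases.

We find that this algorithm matches the rate of CVS for Hölder smoothness $1/2<s\le3$, and gains nothing from further derivatives. The obstruction holds for each individual smooth intensity outside one explicit two-parameter family. In the decimated algorithm, it holds for every rule that shrinks coefficients towards zero. For images the decimated algorithm loses much more: it cannot improve on the rate of a histogram.

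Our analysis compares the Haar-Fisz transform with the square root, scale by scale. This resembles the proximity method for nonlinear subdivision (Wallner and Dyn, 2005), where smoothness can also break down at a finite order; see Wallner (2019). The treatment of the noise uses the multinomial conditioning of Kolaczyk (1999) and Jansen (2006). The upper bounds follow the ideal risk approach of Donoho and Johnstone (1994).

Section 2 describes what the preprocessing does to the signal and to the noise. Section 3 derives the rates on a line, with and without cycle spinning. Section 4 treats images and volumes. The proofs are collected in an appendix.

## 2 The Haar-Fisz preprocessing

### 2.1 Definitions

Let $f$ be a measurable function on $[0,1]^d$ with $0<\underline f\le f\le\overline f<\infty$. Divide the cube into $n=2^{Jd}$ equal cells. We observe independent Poisson counts $X_i$, whose intensities $\lambda_i$ are the means of $f$ over the cells.

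Vectors are identified with step functions, and norms and inner products are those of $L^p([0,1]^d)$, with $\|\cdot\|=\|\cdot\|_2$. Thus $\|\hat\lambda-\lambda\|^2$ is the average squared error. We write $f\in C^s$ if $f$ has derivatives of order $\lceil s\rceil-1$ that are Hölder continuous with exponent $s-\lceil s\rceil+1$. The letters $c,C$ denote positive constants that do not depend on $n$. The symbol $\tilde O$ ignores powers of $\log n$.

A dyadic cube $I$ has level $j$ if its side is $2^{-j}$. Let $u_I$ be the mean of $u$ over $I$. The operator $P_j$ replaces a function by its means over the cubes of level $j$, and $\partial_j=P_{j+1}-P_j$. The *Haar-Fisz transform* of a non-negative vector is
$$
HX=P_0X+\sum_{j<J}\frac{\partial_jX}{\sqrt{P_jX}},\qquad 0/0=0 .
$$
For $d=1$ this is the transform of Fryzlewicz and Nason (2004); for its use on images see Fadili et al. (2003). The inverse $G$ is defined on all vectors $u$ by the recursion
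$$
P_0Gu=P_0u,\qquad \partial_jGu=\sqrt{(P_jGu)_+}\;\partial_ju .
$$

Smoothing uses a periodised orthonormal discrete wavelet transform. We assume throughout that the scaling function is compactly supported and Lipschitz, and that the wavelet has $r\ge3$ vanishing moments (Daubechies, 1992). Both wavelets in the simulation tables of Jansen (2006) qualify. For $d=1$, the basis consists of the constant and of unit vectors $\psi_\mu$ with mean zero. A vector of level $j_\mu=j\in\{0,\dots,J-1\}$ has the following properties.

* **(W1)** It vanishes outside a closed arc of length $\min(1,L2^{-j})$, where $L$ is a fixed positive integer. The $2^j$ arcs of level $j$ are translates by multiples of $2^{-j}$.
* **(W2)** Its entries are at most $C2^{j/2}$ in modulus, and adjacent entries differ by at most $C2^{3j/2-J}$.
* **(W3)** If its arc avoids the point $0$, it is orthogonal to the polynomials of degree less than $r$.

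Property (W2) holds because the entries are $2^{J/2}$ times the inner products of a continuous wavelet with the scaling functions of level $J$. Cyclic shifts of the basis have the same properties. For $d\ge2$ we use the usual tensor products of wavelet and scaling vectors of a common level. We write $u_\mu=\langle u,\psi_\mu\rangle$.

A *shrinkage rule* is a map
$$
Su=P_0u+\sum_\mu \pi_\mu u_\mu\psi_\mu,\qquad 0\le\pi_\mu\le1 .
$$
The factors $\pi_\mu$ may depend on all the data and also on the unknown $f$. This includes level dependent, block and tree thresholds, Bayesian rules that shrink towards zero, and the exact minimum error thresholds used by Jansen (2006). The (decimated) *Haar-Fisz estimator* is
$$
\hat\lambda=G(S(HX)).
$$
By *universal thresholding* we mean hard or soft thresholding at
$$
t=\sqrt{2^d\log n/n}.
$$
Our coefficients are $n^{-1/2}$ times the usual ones, so for $d=1$ this is the classical value $\sqrt{2\log n}$.

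### 2.2 The transform of a smooth intensity

The noise-free transform can be written as
$$
H\lambda=2P_J\sqrt f+R,\qquad R=\text{constant}+\sum_{j<J}\Delta_j,\qquad 
\Delta_j=\frac{\partial_jf}{\sqrt{P_jf}}-2\,\partial_j\sqrt f. \tag{1}
$$
The function $\sqrt f$ is as smooth as $f$, so everything depends on the defects $\Delta_j$. These do not depend on $n$. If $d=1$ and $I$ has level $j$, then $\partial_ju$ takes opposite values on the two halves of $I$. We denote its value on the right half by $\partial_Iu$, and define $\Delta_I$ in the same way.

**Lemma 1** *Let $I$ be a dyadic cube with level $j$ and centre $x$. The following estimates hold uniformly for $I$ inside a fixed closed cube on which $f$ satisfies the stated condition.*

*(a) If $f\in C^s$ with $s\le2$, or with $s\le3$ and $d=1$, then $|\Delta_j|\le C2^{-js}$ on $I$.*

*(b) If $d=1$ and $f\in C^3$, then $\Delta_I=q(x)|I|^3+O(|I|^4)$, where*
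$$
q=\frac{f'}{384\sqrt f}\left[\frac{f''}{f}-\frac32\Big(\frac{f'}{f}\Big)^2\right]. \tag{2}
$$

*(c) If $d=1$ and $f(x)=(\alpha+\beta x)^{-2}$ with $\alpha+\beta x>0$, then*
$$
\Delta_I=-\frac{\beta^5}{768(\alpha+\beta x)^6}\,|I|^5+O(|I|^7).
$$

*(d) If $d\ge2$ and $f\in C^3$, then on the child of $I$ in direction $\sigma\in\{\pm1\}^d$,*
$$
\Delta_j=4^{-j}Q_x(\sigma)+O(8^{-j}),\qquad Q_x(\sigma)=\sum_{i<k}\sigma_i\sigma_k\frac{D_if(x)\,D_kf(x)}{32f(x)^{3/2}} .
$$

The bracket in (2) is the Schwarzian derivative of the cumulative intensity $\int_0^xf$. With $w=f^{-1/2}$ we have $q=w'w''/(96w^3)$. Hence $q$ vanishes on an interval exactly when $(w')^2$ is constant there, that is, when $w$ is affine. Equivalently, the cumulative intensity is a Möbius function on that interval.

For $d=1$, we say that $f$ has *type 3* if it is $C^3$ on some interval on which $f^{-1/2}$ is not affine. It has *type 5* if $f^{-1/2}$ is affine and non-constant on some interval. Both conditions are local, so they apply to piecewise smooth intensities.

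The defects are small, but they are step functions. If $f\in C^3[0,1]$, equation (7) below shows that the limit of $H\lambda$ as $n\to\infty$ jumps by
$$
\tfrac{12}{7}\,q(x)|I|^3+O(|I|^4)
$$
at the midpoint $x$ of each dyadic interval $I$. The next two lemmas measure the effect of these jumps on the coefficients
$$
\theta_\mu=\langle H\lambda,\psi_\mu\rangle .
$$

**Lemma 2** *Suppose that $f\in C^s([0,1]^d)$, $0<s\le r$, and $\|\Delta_j\|_\infty\le C2^{-js}$ for all $j$. The wavelets of level $j$ can then be divided into classes $l=0,\dots,j$, such that class $l$ has at most $C2^{l+j(d-1)}$ members, each with $|\theta_\mu|\le C2^{-ls-jd/2}$.*

**Lemma 3** *In each of the following cases there is a dyadic cube $U$, independent of $n$, on which $f$ is Lipschitz and which has the stated property.*

*(a) Let $d=1$, let $f$ have type $\nu\in\{3,5\}$, and let $r\ge\nu$. For $C\le j\le J-C$, there are at least $c2^j$ wavelets with disjoint supports in $U$, with levels between $j$ and $j+C$, and with*
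$$
c2^{-(\nu+1/2)j}\le|\theta_\mu|\le C2^{-(\nu+1/2)j}.
$$

*(b) Let $d\ge2$, let $f$ be $C^3$ and non-constant on some cube, and fix $\varepsilon>0$. For large $n$, there are at least $cn^{1-1/d}$ wavelets with disjoint supports in $U$, with levels at least $J-C$, and with $cn^{-1/2}\le|\theta_\mu|\le\varepsilon n^{-1/2}$.*

For $d=1$, the constants in both lemmas are uniform over cyclic shifts of the basis. If $f$ is $C^3$ on the circle, they are also uniform over shifts of $f$, for $s=\nu=3$.

### 2.3 Noise and reconstruction

The counts per cell do not tend to infinity in our model, so we use bounds that do not rely on a normal limit.

**Lemma 4** *We have $HX=H\lambda+\xi+\eta$, where $P_0\xi=0$, $E\|\xi\|^2+E\|\eta\|^2\le C$, and the following statements hold.*

*(a) There is $c_0>0$ such that, for every unit vector $v$ with mean zero, every $z>0$ and both signs,*
$$
\Pr(|\langle\xi,v\rangle|>z)\le2e^{-nz^2/2^d},\qquad \Pr(\pm\langle\xi,v\rangle>3c_0n^{-1/2})\ge c_0 .
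$$

*(b) If $f$ is Lipschitz on a dyadic cube $U$, the expected number of wavelets supported in $U$ with $|\eta_\mu|>c_0n^{-1/2}$ is at most $C\sum_{j<J}2^{j(d-2)}$.*

*(c) If $d=1$ and $f\in C^s[0,1]$ with $s>1/2$, then $E\|\eta\|_4^4=O(n^{-2})$. If $d\ge2$ and $f$ is Lipschitz, then $E\|\eta\|_4^4=\tilde O(n^{-4/d})$.*

The next lemma carries errors through the nonlinear reconstruction, in both directions. It does not assume that they are small.

**Lemma 5** *Let $e$ be any vector and put $\delta=G(H\lambda+e)-\lambda$.*

*(a) We have $\int\min(e^2,1)\le C\|\delta\|^2$.*

*(b) If $f$ is Hölder continuous on $[0,1]^d$, then $\|\delta\|^2\le C(\|e\|^2+\|e\|_4^4)$.*

## 3 Rates of convergence on a line

In this section $d=1$.

### 3.1 Up to three derivatives

**Proposition 1** *Let $f\in C^s[0,1]$ with $1/2<s\le3$. The Haar-Fisz estimator with universal thresholding satisfies*
$$
E\|\hat\lambda-\lambda\|^2\le C(\log n/n)^{2s/(2s+1)},
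$$
*where $C$ depends only on the wavelet, on $s$, on $\underline f$ and on a bound for the Hölder norm of $f$.*

This is the rate of CVS, and it is minimax up to the logarithm. In this range the artificial jumps are sparse enough in the wavelet basis to cost at most a constant factor.

### 3.2 Saturation

**Proposition 2** *Let $f$ have type $\nu\in\{3,5\}$ and let $r\ge\nu$. There is $c>0$ such that, for all large $n$ and every shrinkage rule,*
$$
E\|\hat\lambda-\lambda\|^2\ge c\,n^{-2\nu/(2\nu+1)} .
$$
*For universal thresholding, the lower bound improves to $c(\log n/n)^{2\nu/(2\nu+1)}$.*

Together with the upper bounds, this classifies all smooth intensities.

**Corollary 1** *Let $f\in C^3[0,1]$. The risk of the Haar-Fisz estimator with universal thresholding is*

1. *$\tilde O(1/n)$ if $f$ is constant;*
2. *of exact order $(\log n/n)^{10/11}$ if $f(x)=(\alpha+\beta x)^{-2}$ with $\beta\ne0$, provided that $r\ge5$;*
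3. *of exact order $(\log n/n)^{6/7}$ if $f^{-1/2}$ is not affine.*

For example, $f(x)=2+\sin2\pi x$ falls under case 3, however many vanishing moments the wavelet has. For the same intensity, the exponent of CVS comes arbitrarily close to $1$ as the regularity of the wavelet increases.

### 3.3 Cycle spinning

In practice the algorithm is combined with cycle spinning (Coifman and Donoho, 1995). Following Jansen (2006), we distinguish two kinds. *Internal* spinning replaces $S$ by its average over cyclic shifts of the wavelet basis; the non-decimated transform uses all shifts. *External* spinning applies the whole algorithm to cyclic shifts of the data, shifts the outputs back, and averages them.

**Proposition 3** *Let $f$ be non-constant and $C^3$ on the circle. Use universal thresholding with internal spinning, external spinning, or both, over any non-empty, non-random sets of shifts, which may depend on $n$. Uniformly in these sets,*
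$$
n^{-6/7-o(1)}\le E\|\hat\lambda-\lambda\|^2\le C(\log n/n)^{6/7}.
$$

Proposition 2 rests on small artificial jumps that the shrinkage removes. Averaging over shifts might repair that bias, so Proposition 3 uses the larger jumps instead. They lift about $n^{1/7}$ coefficients above the threshold, and each of these lets its noise through. The jumps move with the shift, but the noise is common to all shifts. The proof detects it through the covariance between output and data, the quantity behind degrees of freedom (Efron, 2004).

## 4 An application: images and volumes

For $d\ge2$ the artificial jumps lie along faces of dyadic cubes. Tensor product wavelets are known to represent edges inefficiently (see Donoho, 1999). The preprocessing puts such edges into every smooth non-constant image.

**Proposition 4** *Let $d\ge2$.*

*(a) If $f$ is $C^3$ and non-constant on some cube, there is $c>0$ such that, for all large $n$ and every shrinkage rule, the decimated Haar-Fisz estimator satisfies*
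$$
E\|\hat\lambda-\lambda\|^2\ge c\,n^{-1/d}.
$$

*(b) If $f\in C^2([0,1]^d)$, universal thresholding attains $\tilde O(n^{-1/d})$.*

For Lipschitz $f$, the histogram $P_jX$ has risk $O(4^{-j}+2^{jd}/n)$, which is $O(n^{-2/(2+d)})$ for the best $j$. On a smooth non-constant image, the decimated Haar-Fisz estimator therefore cannot beat the histogram rate $n^{-1/2}$. On a volume, its rate $n^{-1/3}$ is slower than the histogram rate $n^{-2/5}$.

## 5 Conclusions and open questions

Stabilising in one basis and smoothing in another has a price that can be stated exactly. With universal thresholding, the decimated Haar-Fisz algorithm uses three derivatives on a line, or five for Möbius cumulative intensities. In the plane, its rate on smooth non-constant intensities is the one associated with a single derivative. This gives an asymptotic reason to stabilise in the smoothing basis, as CVS does. We make no claim about the sample size at which the gap becomes visible, and the small constant in (2) suggests that on a line it may be large.

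Three cases remain open: cycle spinning with thresholds well above the universal one, cycle spinning for $d\ge2$, and upper bounds for intensities that have jumps or zeros.

## Appendix: proofs

**Proof of Lemma 1.** Put $g=\sqrt f$ and $v=g-g_I$. On $I$ we have $f_I=g_I^2+(v^2)_I$ and $\partial_jf=2g_I\partial_jg+\partial_j(v^2)$. Therefore
$$
\Delta_j=\frac{\partial_j(v^2)}{\sqrt{f_I}}-\frac{2(v^2)_I\,\partial_jg}{\sqrt{f_I}\,(g_I+\sqrt{f_I})}. \tag{3}
$$
Since $v=O(2^{-j\min(s,1)})$, this proves (a) for $s\le2$. Let $y$ be the displacement from $x$. If $d=1$ and $s>2$, then $v=g'(x)y+O(|I|^2)$ and $\partial_I(y^2)=0$. Hence $\Delta_I=O(|I|^3)$, which completes (a).

For (b), put $h=|I|/2$ and evaluate $g$ and its derivatives at $x$. We have
$$
v=g'y+\tfrac12g''(y^2-h^2/3)+O(h^3),\qquad \partial_Iy=h/2,\qquad \partial_I(y^3)=h^3/4 .
$$
Thus $\partial_I(v^2)=g'g''h^3/12+O(h^4)$, $(v^2)_I=g'^2h^2/3+O(h^3)$ and $\partial_Ig=g'h/2+O(h^3)$. By (3),
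$$
\Delta_I=h^3\Big(\frac{g'g''}{12g}-\frac{g'^3}{6g^2}\Big)+O(h^4),
$$
which is (2).

For (c), put $w=\alpha+\beta x$ and $z=\beta h/w$. The case $\beta=0$ is trivial. Otherwise, direct integration gives
$$
\frac{\partial_If}{\sqrt{f_I}}=-\frac{z}{w\sqrt{1-z^2}}=-\frac1w\Big(z+\frac{z^3}2+\frac{3z^5}8+O(z^7)\Big),
$$
$$
2\partial_Ig=\frac{\log(1-z^2)}{wz}=-\frac1w\Big(z+\frac{z^3}2+\frac{z^5}3+O(z^7)\Big).
$$
The difference is $-z^5/(24w)+O(z^7)$.

For (d), use $v=\nabla g\cdot y+O(4^{-j})$, $\partial_j(y_i^2)=0$, and $\partial_j(y_iy_k)=\sigma_i\sigma_k4^{-j}/16$ for $i\ne k$. The second term of (3) is $O(8^{-j})$. □

**Proof of Lemma 2.** A wavelet of level $j$ is supported in a product of $d$ arcs. Let $l$ be the least non-negative integer such that one of these arcs contains a multiple of $2^{-l}$. By (W1), $l\le j$ and the classes have the stated sizes. Also $\|\psi_\mu\|_1\le C2^{-jd/2}$.

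If $l=0$, the bound follows from $\|H\lambda\|_\infty\le C$. If $l\ge1$, the support lies in one dyadic cube of level $l-1$. On that cube, $R$ differs from a constant by at most $\sum_{i\ge l-1}\|\Delta_i\|_\infty\le C2^{-ls}$. On the support, $\sqrt f$ differs from a polynomial of degree less than $r$ by at most $C2^{-js}$. Since $\langle P_J\sqrt f,\psi_\mu\rangle=\langle\sqrt f,\psi_\mu\rangle$, the result follows from (1) and (W3). □

We record three consequences for $d=1$. Choose $l_*$ with $2^{-l_*(2s+1)}\asymp t^2$. Class $l$, taken over all levels, contributes at most $C2^l\sum_{j\ge l}\min(2^{-2ls-j},t^2)$ to $\sum\min(\theta_\mu^2,t^2)$. This is at most $C2^lt^2(1+l_*-l)$ for $l\le l_*$, and at most $C2^{-2ls}$ for $l>l_*$. Hence
$$
\sum_\mu\min(\theta_\mu^2,t^2)\le Ct^{4s/(2s+1)}. \tag{4}
$$
If $s>1/2$, then $\sum_l2^{l(1-2s)}$ converges, so
$$
\sum_\mu2^{j_\mu}\min(\theta_\mu^4,t^4)\le t^2\sum_\mu2^{j_\mu}\theta_\mu^2\le CJt^2. \tag{5}
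$$
If $s=3$, then for every $m$,
$$
\sum_{j_\mu\ge m}\min(|\theta_\mu|,t)\le t^{2/3}\sum_{j_\mu\ge m}|\theta_\mu|^{1/3}\le CJt^{2/3}2^{-m/6}. \tag{6}
$$

**Proof of Lemma 3.** *Step 1: every jump is seen by a wavelet.* Work in one dimension. Let $x$ be a cell boundary and let $\chi$ be the indicator of the arc $[x,x+1/2)$. We claim that there is a constant $k_0$ with the following property. For $C\le m<J$, some wavelet $\psi$ with level within $k_0$ of $m$ has an arc containing $x$ and satisfies
$$
|\langle\chi,\psi\rangle|\asymp2^{-m/2}.
$$
The constants depend only on (W1) and (W2).

Let $h$ equal $2^{m/2}$ on $[x,x+2^{-m-1})$, equal $-2^{m/2}$ on $[x-2^{-m-1},x)$, and vanish elsewhere. It is a unit vector with mean zero, so
$$
\tfrac12\,2^{-m/2}=\langle\chi,h\rangle=\sum_\mu\chi_\mu h_\mu .
$$
At level $j$, only the boundedly many wavelets whose arcs contain $x$ or $x+1/2$ can have $\chi_\mu\neq0$, and $|\chi_\mu|\le C2^{-j/2}$. Moreover $|h_\mu|\le1$, and (W2) gives $|h_\mu|\le C2^{3(j-m)/2}$ for $j\le m$. The levels with $|j-m|>k_0$ therefore contribute at most $C2^{-k_0/2}2^{-m/2}$.

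For $k_0$ large, one of the boundedly many remaining terms has $|\chi_\mu h_\mu|\ge c2^{-m/2}$. The arc of this wavelet meets the support of $h$. For $m\ge C$ it cannot contain $x+1/2$, so it contains $x$. This proves the claim.

*Step 2: the jumps of $R$.* Let $f$ have type $\nu$. By Lemma 1 there is a dyadic interval $U$ on which $f\in C^\nu$ and $\Delta_I=q_\nu(x)|I|^\nu+O(|I|^{\nu+1})$, with $q_\nu$ Lipschitz and bounded away from zero.

Let $I\subset U$ have level $j$ and midpoint $x$. Fix $p\ge2$, with $j+p\le J$. Let $K_i^-$ and $K_i^+$ be the intervals of level $j+i$ immediately to the left and right of $x$, and put $K^\pm=K_p^\pm$. Then
$$
b:=R_{K^+}-R_{K^-}=2\Delta_I-\sum_{i=1}^{p-1}\big(\Delta_{K_i^-}+\Delta_{K_i^+}\big)
=2q_\nu(x)2^{-\nu j}\Big(1-\sum_{i=1}^{p-1}2^{-\nu i}\Big)+O(2^{-(\nu+1)j}). \tag{7}
$$
For large $j$, and with constants independent of $p$, it follows that
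$$
|b|\asymp2^{-\nu j},\qquad R=\text{constant}+b\,1_{K^+}+O(2^{-\nu p}|b|)\quad\text{on }K^-\cup K^+ . \tag{8}
$$

*Step 3: part (a).* Apply Step 1 with $m=j+p+k_0+\lceil\log_2L\rceil$. The resulting wavelet is supported in $K^-\cup K^+\subset I$. By (8), and by (W3) applied to a Taylor polynomial of $\sqrt f$, its coefficient is
$$
\theta=b\langle\chi,\psi\rangle+O(2^{-\nu p}|b|2^{-m/2}).
$$
Fix $p$ so large that the error is at most half the main term. Then $|\theta|\asymp2^{-(\nu+1/2)j}$, and each of the $2^j|U|$ intervals $I$ supplies one such wavelet.

For $\nu=3$, the constants depend on $f$ only through $\underline f$, its $C^3$ norm on $U$, and lower bounds for $|U|$ and $\min_U|q|$. This gives the uniformity over shifts.

*Step 4: part (b).* We first obtain (8), with some $\nu\in\{2,3,5\}$, for two cubes $K^\pm$ of level $j+p$ with a common face.

Suppose that $D_if\,D_kf\ne0$ somewhere in the given cube, for some $i\ne k$. Choose a dyadic cube $U$ on which this product is bounded away from zero, and let $I\subset U$ have level $j$ and centre $x$. Let $K^\sigma$ be the cube of level $j+p$ that has a corner at $x$ and lies in direction $\sigma$. It is reached from $I$ by one step in direction $\sigma$ and $p-1$ steps in direction $-\sigma$. Since $Q_x(-\sigma)=Q_x(\sigma)$, Lemma 1(d) gives
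$$
R_{K^\sigma}-R_I=4^{-j}Q_x(\sigma)\sum_{i=0}^{p-1}4^{-i}+O(8^{-j}).
$$
Over the sign patterns, $Q_x$ has mean zero and mean square at least $c$. Hence its values at two patterns that differ in a single coordinate are at least $c$ apart, for a suitable such pair. The corresponding cubes satisfy (8) with $\nu=2$.

Otherwise, all these products vanish. Near a point where one partial derivative is non-zero, the others are then identically zero. On a small dyadic cube, $f$ is therefore a non-constant function of one coordinate, of type 3 or 5. Inside that cube the defects are the one-dimensional ones, and Step 2 gives (8).

Now fix $p$ large, and then $j$ large, both independent of $n$. Apply Step 1 with $m=J-1$ in the coordinate normal to the common face. Multiply the resulting wavelet, of level $j'$ say, by scaling vectors of level $j'$ in the other coordinates. Each scaling vector has integral $2^{-j'/2}$. At least $c2^{J(d-1)}$ of these products have disjoint supports inside $K^-\cup K^+$. By (8) and the Lipschitz continuity of $\sqrt f$, they satisfy
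$$
\sqrt n\,\theta_\mu=b\,\kappa_\mu+O(2^{-\nu p}|b|)+O(2^{-J}),
$$
where $|\kappa_\mu|$ lies between positive constants depending only on $d$ and the wavelet. The choice of $p$ makes the first error less than a quarter of the main term. The choice of $j$ makes $|b|$ as small as required, and the second error vanishes as $n\to\infty$. □

**Proof of Lemma 4.** Put $a_j=\partial_jf/P_jf$ and
$$
\xi=\sum_{j<J}\frac{\partial_jX-a_jP_jX}{\sqrt{P_jX}},\qquad 
\eta=P_0(X-\lambda)+\sum_{j<J}a_j\big(\sqrt{P_jX}-\sqrt{P_jf}\big).
$$
The terms with index $j$ are $\partial_j\xi$ and $\partial_j\eta$. Let $N_I=n|I|X_I$ be the count in $I$, and let $\Lambda_I=EN_I\ge\underline f$.

Given the counts at level $j$, the $N_I$ particles in each cube $I$ of that level choose a child $K$ independently, with probabilities $2^{-d}f_K/f_I$. Let $Y_k$ be the value of $\partial_jv$ on the child chosen by particle $k$. If $N_I>0$, then
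$$
\int_I\partial_j\xi\,\partial_jv=\sqrt{\frac{|I|}{nN_I}}\sum_{k=1}^{N_I}(Y_k-EY_k), \tag{9}
$$
and otherwise the left side is zero.

Write $\omega_I^2=\int_I(\partial_jv)^2$, so that $\sum_I\omega_I^2=1$. The squared half-range of $Y_k$ is at most $2^{d-1}\omega_I^2/|I|$. By Hoeffding's lemma, the conditional moment generating function of (9) at $z$ is at most $\exp(2^{d-2}z^2\omega_I^2/n)$. Multiplying over the cubes and conditioning successively on the levels gives
$$
Ee^{z\langle\xi,v\rangle}\le\exp(2^{d-2}z^2/n).
$$
This yields the tail bound in (a), and also $E\|\xi\|^2\le C$.

Since $\partial_jv$ has mean zero on $I$, we have $\operatorname{Var}Y_k\ge(\underline f/\overline f)\,\omega_I^2/|I|$. Also $\Pr(N_I>0)\ge1-e^{-\underline f}$, and the terms (9) are uncorrelated. So $Z=\sqrt n\langle\xi,v\rangle$ satisfies $EZ=0$, $EZ^2\ge c$ and $EZ^4\le C$. By Hölder's inequality,
$$
EZ_+=EZ_-=\tfrac12E|Z|\ge\tfrac12(EZ^2)^{3/2}(EZ^4)^{-1/2}\ge c .
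$$
The Paley-Zygmund inequality, applied to $Z_+$ and $Z_-$, completes (a).

On a cube $I$ of level $j$,
$$
|\partial_j\eta|=|a_j|\,(2^{jd}/n)^{1/2}\,\big|\sqrt{N_I}-\sqrt{\Lambda_I}\big|,
\qquad 
E\big(\sqrt{N_I}-\sqrt{\Lambda_I}\big)^4\le\frac{E(N_I-\Lambda_I)^4}{\Lambda_I^2}=3+\frac1{\Lambda_I}.
$$
Furthermore $E(P_0\eta)^4\le Cn^{-2}$. As the $a_j$ are uniformly bounded, $E\|\eta\|^2\le C$.

For (b), a wavelet supported in $U$ sees only the restrictions to $U$ of the $\partial_j\eta$ with $j$ at least the level of $U$. There $|a_j|\le C2^{-j}$. By Bessel's inequality, the sum of $E\eta_\mu^2$ over these wavelets is at most $Cn^{-1}\sum_{j<J}2^{j(d-2)}$. Markov's inequality gives (b).

For (c), Minkowski's inequality gives
$$
(E\|\eta\|_4^4)^{1/4}\le Cn^{-1/2}\Big(1+\sum_{j<J}2^{jd/2}\|a_j\|_\infty\Big),
$$
and $\|a_j\|_\infty\le C2^{-j\min(s,1)}$ for $f\in C^s$. □

**Proof of Lemma 5.** Put $u=H\lambda+e$ and $\hat\lambda=Gu$. Note that $P_0\delta=P_0e$.

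(a) Let $\Omega_j=\{P_j\hat\lambda\ge\underline f/2\}$ and $e^*=P_0e+\sum_{j<J}1_{\Omega_j}\partial_je$. Then $e^*=e$ on $\bigcap_j\Omega_j$. By Doob's maximal inequality, the complement of this set has measure at most $4\|\delta\|^2/\underline f^2$. On $\Omega_j$,
$$
|\partial_je|=\Bigg|\frac{\partial_j\hat\lambda}{\sqrt{P_j\hat\lambda}}-\frac{\partial_jf}{\sqrt{P_jf}}\Bigg|\le C|\partial_j\delta|+C|\partial_jf|\,|P_j\delta| .
$$
By orthogonality,
$$
\|e^*\|^2\le C\|\delta\|^2+C\sum_I\alpha_I\delta_I^2,
$$
where $\alpha_I=\int_I(\partial_jf)^2$ for $I$ of level $j$. The dyadic Carleson embedding theorem (see Nazarov et al., 1999) states that $\sum_I\alpha_I\delta_I^2\le4A\|\delta\|^2$ whenever $\alpha_I\ge0$ and $\sum_{I\subseteq K}\alpha_I\le A|K|$ for all dyadic $K$. Here the condition holds with $A=\overline f^{\,2}$. So $\|e^*\|^2\le C\|\delta\|^2$, and (a) follows.

(b) Consider a point where $P_j\hat\lambda>0$. A non-positive value never changes in the recursion for $G$, so $P_i\hat\lambda>0$ there for all $i\le j$. For $i<j$, the number $P_{i+1}\hat\lambda$ is the product of the positive numbers $(P_i\hat\lambda)^{1/2}$ and $(P_i\hat\lambda)^{1/2}+\partial_iu$. The inequality between geometric and arithmetic means gives
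$$
(P_{i+1}\hat\lambda)^{1/2}\le(P_i\hat\lambda)^{1/2}+\partial_iu/2.
$$
Summing, and using $\sqrt z-z/2\le1/2$, we get $(P_j\hat\lambda)^{1/2}\le(1+P_ju)/2$.

If $f$ has Hölder exponent $\alpha\le1$, then $|\partial_jH\lambda|\le C2^{-j\alpha}$, so $H\lambda$ is bounded. Hence, at every point,
$$
\sqrt{(P_j\hat\lambda)_+}\le C+|P_je| .
$$
Put $\gamma_j=\sqrt{(P_j\hat\lambda)_+}-\sqrt{P_jf}$. The recursion for $G$ gives
$$
\partial_j\delta=\sqrt{(P_j\hat\lambda)_+}\;\partial_je+\gamma_j\,\partial_jH\lambda,\qquad|\gamma_j|\le\min\big(C|P_j\delta|,\,|P_j\delta|^{1/2}\big). \tag{10}
$$
It follows that
$$
\|P_{j+1}\delta\|^2\le(1+C4^{-j\alpha})\|P_j\delta\|^2+C\int\big(1+(P_je)^2\big)(\partial_je)^2 .
$$
The product of the factors $1+C4^{-j\alpha}$ is bounded. Finally,
$$
\int(P_je)^2(\partial_je)^2=\int(P_je)^2\big[(P_{j+1}e)^2-(P_je)^2\big]\le\tfrac12\int\big[(P_{j+1}e)^4-(P_je)^4\big],
$$
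and the right sides sum to at most $\frac12\|e\|_4^4$. □

In the remaining proofs, $e=S(HX)-H\lambda$, so that $\delta=\hat\lambda-\lambda$.

**Proof of Proposition 1.** We first bound the error of universal thresholding in any dimension. Let $T$ be the threshold function. Drop the index $\mu$, and put $y=\theta+\xi+\eta$ and $A=\log n$. Since $|T(y)-y|\le t$, and $T(y)=0$ for $|y|\le t$,
$$
|T(y)-\theta|\le\min\big(|\theta|+2t\,1_{|y|>t},\;2t\big)+(|\xi|-t)_++|\eta| .
$$
Lemma 4(a) reads $\Pr(|\xi|>z)\le2e^{-Az^2/t^2}$. For $p\in\{2,4\}$, integration gives $E(|\xi|-t)_+^p\le Ct^p/n$.

If $|\theta|>t/4$, the minimum above is at most $8\min(|\theta|,t)$. If $\tau=|\theta|/t\le1/4$, then for large $n$,
$$
\Pr(|y|>t)\le\Pr(|\eta|>t/A)+\Pr\big(|\xi|>t(1-\tau-1/A)\big)\le(A/t)^pE|\eta|^p+Ce^{-A+2A\tau}.
$$
The last term is at most $C/n$ when $\tau\le1/A$. Otherwise it is at most $Ce^{-A/2}\le CA^{-4}\le C\tau^4$. In all cases,
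$$
E|e_\mu|^p\le C\big\{\min(|\theta_\mu|,t)^p+t^p/n+(\log n)^pE|\eta_\mu|^p\big\},\qquad p=2,4. \tag{11}
$$

The supports at each level have bounded overlap. With (W2) and Hölder's inequality, this gives
$$
\|e\|_4^4\le CJ^3\Big((P_0e)^4+\sum_\mu2^{j_\mu d}e_\mu^4\Big),\qquad\sum_\mu2^{j_\mu d}\eta_\mu^4\le CJ\|\eta\|_4^4 .
$$
Put $\epsilon_n=n^{-\min(1,2/d)}$ and note that $P_0e=P_0\eta$. Under the assumptions of Lemma 4(c), summing (11) yields
$$
E\|e\|^2\le C\sum_\mu\min(\theta_\mu^2,t^2)+\tilde O(\epsilon_n),\qquad 
E\|e\|_4^4=\tilde O\Big(\sum_\mu2^{j_\mu d}\min(\theta_\mu^4,t^4)+\epsilon_n\Big). \tag{12}
$$

Now let $d=1$. By Lemma 1(a), Lemma 2 applies. From (4), (5) and (12),
$$
E\|e\|^2\le Ct^{4s/(2s+1)},\qquad E\|e\|_4^4=\tilde O(1/n). \tag{13}
$$
Lemma 5(b) completes the proof. □

**Proof of Proposition 2.** Split the integral of $|e|$ according to whether $|e|\le1$. The Cauchy-Schwarz inequality and Lemma 5(a) give $\|e\|_1\le C\|\delta\|(1+\|e\|)$. Every shrinkage rule has $\|e\|\le\|HX\|+\|H\lambda\|$. As $\|H\lambda\|\le C$, Lemma 4 gives $E\|e\|^2\le C$. Therefore
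$$
E\|\delta\|^2\ge c\,(E\|e\|_1)^2. \tag{14}
$$

Call a coefficient *lost* if $|e_\mu|\ge|\theta_\mu|$. Choose $j$ with $2^j\asymp n^{1/(2\nu+1)}$ such that the wavelets of Lemma 3(a) have $|\theta_\mu|\le c_0n^{-1/2}$. Suppose that
$$
\operatorname{sign}(\theta_\mu)\,\xi_\mu<-3c_0n^{-1/2}\qquad\text{and}\qquad|\eta_\mu|\le c_0n^{-1/2}. \tag{15}
$$
Then the observed coefficient and $\theta_\mu$ have opposite signs, so $\mu$ is lost whatever the factor $\pi_\mu$ is. By Lemma 4(a,b), the expected number of lost coefficients among these wavelets is at least $c2^j-C$.

By (W2), the integral of $|e|$ over the support of a lost wavelet is at least $c2^{-j/2}|\theta_\mu|\ge c2^{-(\nu+1)j}$. The supports are disjoint, so $E\|e\|_1\ge c2^{-\nu j}$ for large $n$. Now (14) gives the first bound.

For universal thresholding, choose instead $2^j\asymp t^{-2/(2\nu+1)}$ such that $|\theta_\mu|\le t/2$. The coefficient is lost whenever $|\xi_\mu+\eta_\mu|\le t/2$. Lemma 4 again gives at least $c2^j$ lost coefficients on average, and the same calculation applies. □

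**Proof of Corollary 1.** If $f$ is constant, all $\theta_\mu$ vanish, and case 1 follows from (12) and Lemma 5(b). In case 2, Lemma 1(c) shows that Lemma 2 applies with $s=5$. So (13) holds with $s=5$, and Lemma 5(b) gives the upper bound. The upper bound in case 3 is Proposition 1. Both lower bounds come from Proposition 2. □

**Proof of Proposition 3.** Put $M=t^{-2/7}=n^{1/7+o(1)}$. For a single external shift, $e$ is an average of errors of the form treated above. By convexity, (13) and Lemma 5(b),
$$
E\|e\|^2+E\|\delta\|^2\le CMt^2,\qquad E\|e\|_4^4=\tilde O(1/n), \tag{16}
$$
uniformly in all shifts. A second use of convexity gives the upper bound.

For the lower bound, fix $0<\varepsilon<1/28$ and choose integers with
$$
2^{m_0}\asymp M^{1/2},\qquad2^{m_1}\asymp Mn^{\varepsilon},\qquad2^{m_2}\asymp Mn^{2\varepsilon}.
$$
Let $W=(X-\lambda)/\sqrt\lambda$ and $V=P_{m_2}W$. Every vector $v$ satisfies $E\langle W,v\rangle^2=\|v\|^2/n$, so $E\|V\|^2=2^{m_2}/n$. We shall prove that
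$$
E\big\langle\hat\lambda-\lambda,\;V/\sqrt\lambda\big\rangle\ge cM/n. \tag{17}
$$
The Cauchy-Schwarz inequality then gives $E\|\hat\lambda-\lambda\|^2\ge cMn^{-1-2\varepsilon}$. As $\varepsilon$ is arbitrarily small, this is the assertion.

The left side of (17) is affine in $\hat\lambda$, so it suffices to treat one external shift with uniform constants. Rotate the circle to make it the zero shift. Then $V=\Pi W$, where $\Pi$ is a shifted copy of $P_{m_2}$.

*Step 1: linearising the reconstruction.* Let $\rho=\delta-\sqrt\lambda\,e$. By (10),
$$
\partial_j\rho=\gamma_j\,\partial_je+\gamma_j\,\partial_jH\lambda-\partial_j\big[(\sqrt\lambda-\sqrt{P_jf})\,e\big].
$$
Since $f$ is Lipschitz, the two bounds on $\gamma_j$ in (10) give
$$
\|\partial_j\rho\|^2\le C\|\delta\|\,\|e\|_4^2+C4^{-j}\big(\|\delta\|^2+\|e\|^2\big).
$$
By (16), $E\|\rho-P_{m_0}\rho\|^2=\tilde O(M^{1/2}/n)$ and $E\|\rho\|^2=\tilde O(M/n)$. As $P_{m_0}$ has rank $2^{m_0}$, we also have $E\|P_{m_0}(V/\sqrt\lambda)\|^2\le CM^{1/2}/n$. Splitting the inner product with $P_{m_0}$,
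$$
E\big|\langle\rho,V/\sqrt\lambda\rangle\big|=\tilde O(M^{3/4}n^{\varepsilon-1})=o(M/n).
$$

It remains to show that $E\langle e,V\rangle\ge cM/n$. This expression is linear in $e$, so we may take a single shifted wavelet basis. Put
$$
\omega=\xi+\eta,\qquad\tilde e_\mu=T(\theta_\mu+\omega_\mu)-T(\theta_\mu).
$$
Since $EV_\mu=0$ and the constant basis vector contributes $O(1/n)$,
$$
E\langle e,V\rangle=\sum_\mu E\,\tilde e_\mu V_\mu+O(1/n).
$$
From (11), Lemma 4(c) and $|T(\theta)-\theta|\le\min(|\theta|,t)$, we have
$$
(E\tilde e_\mu^2)^{1/2}\le C\min(|\theta_\mu|,t)+\kappa_\mu,\qquad\sum_\mu\kappa_\mu^2=\tilde O(1/n). \tag{18}
$$

*Step 2: the fine levels.* Use $EV_\mu^2\le1/n$ for the first term of (18), and the Cauchy-Schwarz inequality for the second. By (6) and $t^{2/3}=tM^{7/6}$,
$$
\sum_{j_\mu\ge m_1}|E\,\tilde e_\mu V_\mu|=\tilde O\big(Mn^{-1-\varepsilon/6}+M^{1/2}n^{\varepsilon-1}\big)=o(M/n).
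$$

*Step 3: at coarse levels, every shift sees the same noise.* Let $h_I$ be the unit Haar vector on $I$, and let $a_I=\partial_If/f_I$. Put
$$
Y_I=\sum_{i\in I}(\pm1-a_I)(X_i-\lambda_i),
$$
where the sign is that of $h_I$ on cell $i$. Since $\sum_{i\in I}(\pm1-a_I)\lambda_i=0$,
$$
\sqrt n\,\langle\xi,h_I\rangle=\frac{Y_I}{\sqrt{N_I}},\qquad\sqrt n\,\langle W,h_I\rangle=\sum_{i\in I}\pm\frac{X_i-\lambda_i}{\sqrt{n|I|\lambda_i}} .
$$
Compare both expressions with $Y_I/\sqrt{\Lambda_I}$. As $E(Y_I^2\mid N_I)\le N_I$, the first differs from it in mean square by at most
$$
E\big(1-\sqrt{N_I/\Lambda_I}\big)^2\le1/\Lambda_I.
$$
The second differs from it by a linear form in the $X_i-\lambda_i$ with coefficients $O(|I|/\sqrt{n|I|})$, whose variance is $O(|I|^2)$. Summing over the intervals of level less than $m_2$, and using $4^{m_2}\le n$, we obtain
$$
E\|P_{m_2}(W-\xi)\|^2\le C/n.
$$

Now write
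$$
V-\omega=(\Pi-1)W+(1-P_{m_2})(W-\xi)+P_{m_2}(W-\xi)-\eta .
$$
The last two terms have mean squared norm $O(1/n)$. By (W1) and (W2), both $(1-\Pi)\psi_\mu$ and $(1-P_{m_2})\psi_\mu$ have norm at most $C2^{j_\mu-m_2}$ when $j_\mu<m_1$. By Lemma 4(a), the corresponding coefficients of the first two terms have mean square at most $C4^{j_\mu-m_2}/n$. Hence
$$
\sum_{j_\mu<m_1}E(V_\mu-\omega_\mu)^2\le C\,(2^{m_1}4^{m_1-m_2}+1)/n\le CMn^{-1-\varepsilon}.
$$
By (4) and (18), $\sum_\mu E\tilde e_\mu^2=\tilde O(M/n)$. Replacing $V_\mu$ by $\omega_\mu$ at the levels below $m_1$ therefore changes the sum by $o(M/n)$. We conclude that
$$
E\langle e,V\rangle=\sum_{j_\mu<m_1}E\,\tilde e_\mu\omega_\mu+o(M/n).
$$

*Step 4: the retained coefficients.* The function $T$ is non-decreasing, so every product $\tilde e_\mu\omega_\mu$ is non-negative. The intensity has type 3, because a continuous periodic function that is affine on $[0,1]$ is constant. Lemma 3(a), with $2^j$ a sufficiently small multiple of $M$, gives at least $cM$ wavelets of level less than $m_1$ with $|\theta_\mu|\ge2t$.

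For these wavelets, $\tilde e_\mu=\omega_\mu$ whenever $|\omega_\mu|<t$, under both hard and soft thresholding. By Lemma 4(a,b), the expected number of them with $2c_0n^{-1/2}\le|\omega_\mu|<t$ is at least $cM$ for large $n$. Each such coefficient contributes at least $4c_0^2/n$. This proves (17). □

**Proof of Proposition 4.** (a) Take the wavelets of Lemma 3(b) with $\varepsilon=c_0$. Under (15), the coefficient is lost for every shrinkage rule. By Lemma 4(a,b), the expected number of lost coefficients is at least
$$
c2^{J(d-1)}-C\sum_{j<J}2^{j(d-2)},
$$
which is at least $cn^{1-1/d}$ for large $n$. These wavelets have $\|\psi_\mu\|_1\le Cn^{-1/2}$, and a lost one has $|e_\mu|\ge cn^{-1/2}$. Its support therefore contains a cell on which $|e|\ge c$. The supports are disjoint, so
$$
E\int\min(e^2,1)\ge cn^{-1/d},
$$
and Lemma 5(a) gives the result.

(b) By Lemma 1(a), Lemma 2 applies with $s=2$. At each level $j$,
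$$
\sum_{j_\mu=j}|\theta_\mu|\le C2^{j(d/2-1)}\le Cn^{1/2-1/d}.
$$
Hence $\sum_\mu\min(\theta_\mu^2,t^2)\le t\sum_\mu|\theta_\mu|=\tilde O(n^{-1/d})$. Moreover $2^{j_\mu d}\min(\theta_\mu^4,t^4)\le nt^2\min(\theta_\mu^2,t^2)$. Both quantities in (12) are thus $\tilde O(n^{-1/d})$, and Lemma 5(b) applies. □
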